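# Teaching by Confounding: Bounded Team Regret from Split Pulls and a Least-Squares Teammate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the teacher–learner bandit of Stone and Kraus, a knowledgeable agent can influence its teammate only by pulling arms. We ask how much the team loses because it cannot communicate. We let the teacher split a pull among arms and let the learner estimate the means by unregularized least squares. Noise is standard Gaussian, means lie in $[0,1]$, and all observations are genuine.

Arms that the learner cannot pull then become a means of controlling it. Given three such arms, a known horizon and very fine splits, one informed teacher has regret bounded uniformly in the horizon and the means, whether the learner is greedy or uses UCB or Thompson sampling. Under the same conditions, a teacher ignorant of the learner's arms attains the asymptotically optimal regret of a pre-coordinated team, provided the best of those arms is unique. Three is the exact threshold for bounded regret: against UCB with a sufficiently large exploration constant, the optimal worst-case regret over $T$ rounds is $\Theta(\sqrt{T\log T})$, $\Theta(\log T)$ and $\Theta(1)$ with one, two and three such arms. For a greedy learner with $z$ arms, half-and-half splits and $O(z^2\log z)$ extra arms already give bounded regret.

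**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, bandits, teaching, adaptive least squares

## 1. INTRODUCTION

A farm owns several orchards and one elderly picking robot. The robot spends each shift in a single lowland orchard, tips its load onto a scale, and refits a linear model of yield against time spent in each place. Its software is frozen, and nobody remembers exactly how it decides when to explore.

The farm buys a second robot for the alternate shifts. The newcomer knows the yields, can reach the richer hillside orchards, and can divide a shift among several places. Its hours and its total load go into the log that the old robot reads. If the two could talk, one sentence would send the old robot to its best orchard for good. How much fruit is lost because they cannot?

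The obvious way to teach is to work in that orchard, which costs a shift on the hillside. There is also a less obvious way. Suppose that one hillside orchard has been lucky so far, and that the newcomer divides a shift between it and a poor lowland orchard. The load will tend to fall short of the model's prediction, and the regression will put part of the blame on the lowland orchard. Every entry in the log is true, yet the newcomer has chosen which way the estimate tends to move.

Stone and Kraus [20] introduced the teacher–learner bandit to study cooperation without prior coordination. In their model each pull goes to one arm and the learner is greedy. They note that among the arms only the teacher can pull, which we call *private*, all but the best are irrelevant. They leave for future research teammates whose behavior is not fully known, and they treat teachers that must explore only under restrictive assumptions.

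This paper extends their model by allowing split pulls, with least squares in place of sample averages. We assume standard Gaussian noise and means in $[0,1]$. The inferior private arms then determine the cost of not communicating.

- **Greedy learner.** Without splits, worst-case regret is $\Omega(T^{1/3})$. With half-and-half splits and $O(z^2\log z)$ private arms, where the learner has $z$ arms, it is $O(z^2\log z)$ at every horizon (Theorem 3.2).
- **Unknown learner.** With three private arms, one teacher has bounded regret with every learner that respects its own confidence intervals (Theorem 4.2). The bound does not depend on the gaps between the means.
- **Unknown learner and unknown payoffs.** With three private arms, a teacher that knows only the private means attains the Lai–Robbins constant, provided the learner's best arm is unique (Theorem 4.3).
- **Three arms are needed.** Against UCB with a sufficiently large exploration constant, one, two and three private arms give optimal worst-case regret $\Theta(\sqrt{T\log T})$, $\Theta(\log T)$ and $\Theta(1)$ (Corollary 5.5).

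In the last three results the teacher knows $T$ and may use very small shares, and it matters that the learner does not regularize. The first result needs neither the horizon nor small shares.

Section 2 gives the model. Section 3 treats the greedy learner, Section 4 three private arms, and Section 5 fewer than three. Section 6 discusses related work and Section 7 concludes.

## 2. FORMALISM

There are $z\ge2$ *shared* arms and $m\ge1$ *private* arms, with mean vector $\mu\in[0,1]^{z+m}$. The shared means satisfy $\mu_1\ge\dots\ge\mu_z$, and $\Delta_i=\mu_1-\mu_i$. A private arm, Arm$_*$, has the largest mean overall. We call Arm$_2,\dots,$ Arm$_z$ *rivals*. A pull of a rival by the learner is a *mistake*.

A pull is a probability vector $x$ of *shares*. It pays $\langle x,\mu\rangle+\xi$, where $\xi$ is fresh standard normal noise. A pull is *whole* if it uses one arm. We assume the following.

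- In each of $T$ rounds, the teacher makes any pull and then the learner makes a whole pull of a shared arm.
- Both agents see every share vector and every payoff.
- The learner tries each shared arm once in the first $z$ rounds. Before each later choice, it computes a least-squares estimate $\hat\mu$ from all pulls so far.

The shared coordinates of $\hat\mu$ are unique, and they are the sample averages if no pull is split. The teacher is *informed* if it knows $\mu$. The team's *regret* is $T(\mu_*+\mu_1)$ minus its expected total payoff.

At any moment we use the following notation.

- $X$ is the matrix whose rows are the pulls so far, and $e=\hat\mu-\mu$. Thus $e$ minimizes $\|\xi-Xe\|$.
- $n_i$ is the number of whole pulls of Arm$_i$ by either agent.
- $S_i(j)$ is the total noise in the first $j$ such pulls, and $S_i=S_i(n_i)$.
- $\mathrm{se}_i=\sup\{|v_i|:\|Xv\|\le1\}$ is the usual standard error. It satisfies $(\sum_s x_{s,i}^2)^{-1/2}\le \mathrm{se}_i\le n_i^{-1/2}$.

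Fix $K\ge0$ and put $b_t=\sqrt{K\ln t}$. A shared Arm$_i$ is *plausible* in round $t$ if
$$\hat\mu_i+b_t/\sqrt{n_i}\ \ge\ \hat\mu_j-b_t/\sqrt{n_j}\qquad\text{for every shared } j.$$
A *lapse* is a choice of an implausible arm in a round $t>z$. The learner is *$K$-sensible* if, after every history, it lapses in round $t$ with probability at most $t^{-2}$.

The greedy learner is $K$-sensible. So is UCB($K$), which maximizes $\hat\mu_i+b_t\,\mathrm{se}_i$. Thompson sampling with marginals $N(\hat\mu_i,\mathrm{se}_i^2)$ is 6-sensible, by a union bound. For a sensible learner, the total number $\Lambda$ of lapses satisfies
$$\mathbb E\exp(\Lambda)\le\prod_{t\ge3}(1+2t^{-2})\le3,\qquad\text{so}\qquad \Pr(\Lambda>y)\le3\exp(-y).$$

We draw the noise for each kind of pull in advance, as an independent sequence called its *tape*. This does not change the law of the process. The constants $c,C>0$ may change from line to line. They are absolute in Section 3, and later may depend on $z$ and $K$ unless stated otherwise.

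## 3. WHOLE PULLS AND EVEN SPLITS

In this section the learner is greedy and the teacher is informed.

### 3.1 Whole pulls leave polynomial regret

**PROPOSITION 3.1.** *For every $m$ and all large $T$, there are means for which every teacher restricted to whole pulls has regret at least $cT^{1/3}$.*

**Proof.** Take $\mu_*=1$, $\mu_1=1/2$, and all gaps equal to $\Delta=T^{-1/3}$. Let $A$ be the event that $S_2(j)+j\Delta>0$ for all $j\ge1$. This walk starts above 1 with constant probability, and $\exp(-2\Delta(S_2(j)+j\Delta))$ is a martingale. Hence $\Pr(A)\ge c(1-\exp(-2\Delta))\ge c\Delta$.

Call $j\le\Delta^{-2}$ *low* if $S_1(j)\le-2j\Delta$. The number $D$ of low indices is independent of $A$, and $\mathbb ED\ge c\Delta^{-2}$. On $A$, Arm$_1$ is never the greedy choice while $n_1$ is low.

Suppose $A$ holds. If Arm$_1$ is pulled more than $\Delta^{-2}$ times, the teacher makes at least $D-1$ of those pulls and loses $1/2$ on each. Otherwise the learner loses at least $\Delta(T-\Delta^{-2})\ge D/2$. So the regret is at least $\Pr(A)(\mathbb ED-1)/2\ge c/\Delta$. □

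### 3.2 Even splits give bounded regret

**THEOREM 3.2.** *If the learner is greedy and $m\ge Cz^2\ln z$, an informed teacher that uses only whole pulls and half-and-half splits, and does not know $T$, can achieve regret $O(z^2\ln z)$ uniformly in $T$ and $\mu$.*

**Proof.** Give each rival its own $g$ private *helpers*, none of them Arm$_*$. A helper is pulled either whole or in an even split with its rival, with a separate tape for each kind.

The teacher gives a sequence of lessons. The first starts in round 1. After a lesson, the teacher pulls Arm$_*$ until the next mistake, and then starts another. Put $n=2^k$ and $B_k=zg2^k$. Lesson $k$ has three parts.

1. Bring each helper up to $n$ whole pulls and $n$ split pulls. Let $U$ and $Y$ be the respective noise sums.
2. If $(4Y-U)/9<(2Y-U)/5$ for a helper, pull it whole $n$ more times.
3. Pull Arm$_1$ whole $B_k$ times.

Lessons 1 through $k$ take at most $5B_k$ rounds in total, so at most $6B_k$ mistakes precede the end of lesson $k$.

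*The estimates.* Suppose a helper of Arm$_i$ has $a$ whole pulls with noise sum $U_a$, and $n$ split pulls. Minimizing over the helper's coordinate leaves, up to a constant, the term
$$\pi\,(2Y/n-U_a/a-e_i)^2,\qquad \pi=\frac{an}{4a+n}\le\frac n4 .$$
Therefore $e_i=(S_i+\Psi_{i,k})/(n_i+\sum\pi)$ after lesson $k$, where $\Psi_{i,k}$ is the sum over the rival's helpers of
$$\frac{2aY-nU_a}{4a+n}=\min\Big\{\frac{2Y-U}5,\frac{4Y-U}9\Big\}-\frac{\chi U'}9. \tag{1}$$
Here $\chi$ indicates that part 2 applied, and $U'$ is the sum of entries $n+1,\dots,2n$ of the helper's whole-pull tape. The two arguments of the minimum are centered and differ by $(2Y+4U)/45$. So the minimum has mean $-c\sqrt n$.

Define
$$J_{i,k}=\max_{j\le6B_k}|S_i(j)|,\qquad H_k=\max_{B_k\le j\le B_k+2T}\frac{|S_1(j)|}{j},\qquad \Phi_{i,k}=\frac{\Psi_{i,k}+J_{i,k}+7B_kH_k}{\sqrt{B_k}}.$$
These are functions of the tapes, whether or not lesson $k$ occurs. If the first mistake after lesson $k$ is Arm$_i$, then $e_i\ge e_1\ge-H_k$. The denominator of $e_i$ is at most $7B_k$, so $\Phi_{i,k}\ge0$. Thus lesson $k+1$ starts only if
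$$\sum_{l\le k}\Phi_{i_l,l}\ge0\quad\text{for some sequence of rivals } i_1,\dots,i_k. \tag{2}$$

*Repeated failure is unlikely.* Fix the sequence. Write the sum in (2) as $f+\mathcal M$, where $\mathcal M$ collects the terms $\chi U'$ from (1). Reveal the helper tapes in dyadic blocks. Then $\mathcal M$ is a sum of $k$ conditionally centered Gaussian increments, each of variance at most 1.

Doob's inequality, applied to the martingale $S_i(j)$ and the reverse martingale $S_1(j)/j$, gives $\mathbb EJ_{i,l}\le C\sqrt{B_l}$ and $\mathbb EH_l\le C/\sqrt{B_l}$. Hence $\mathbb Ef\le k(C-c\sqrt{g/z})$.

The function $f$ is continuous and piecewise linear. On the tape of Arm$_1$, the gradient of its $l$th summand equals $\pm7\sqrt{B_l}/j$ on the first $j$ entries, for some $j\ge B_l$, and vanishes afterwards. On the other tapes it has at most $7B_l$ nonzero entries, each of size at most $B_l^{-1/2}$. The gradients of summands $l$ and $l'$ therefore have inner product at most $56\cdot2^{-|l-l'|/2}$. So $f$ is $C\sqrt k$-Lipschitz.

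An $a$-Lipschitz function of independent standard normals exceeds its mean by $y$ with probability at most $\exp(-y^2/2a^2)$ [5, Theorem 5.6]. Once $g/z$ is large, it follows that
$$\Pr(f+\mathcal M\ge0)\le2\exp(-ckg/z).$$
Take $g=\lceil Cz\ln z\rceil$. A union bound over sequences shows that (2) has probability at most $2\cdot4^{-k}$. If exactly $k$ lessons start, the team loses at most $12B_k$. The regret is at most $\sum_k12B_k\cdot2\cdot4^{1-k}=O(zg)$. □

## 4. THREE PRIVATE ARMS

Finer splits let the teacher work with three private arms, and with learners that explore.

### 4.1 The teacher can move the learner's estimates

The teacher first stores the noise of its own pulls in the ratio of two tiny shares. In hindsight, a contrast between these two shares predicts the noise almost perfectly, so the regression comes to rely on it. The teacher then uses that contrast to make the regression mispredict a payoff, and the discrepancy is charged to a shared arm.

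Fix private arms $P$ and $Q$, a third arm $O$, and a bound $\bar N$ on the number of recording pulls defined below. The teacher must know the means of these three arms. Put
$$L=20,\qquad \delta=L^{-\bar N}/(2T),\qquad \eta=T^{-2},\qquad \sigma_0=1/T.$$
Write $p$ and $q$ for the shares of $P$ and $Q$. There are three special kinds of pull.

- The $j$th **recording** pull has $p=\delta L^j$, $q=p\sigma_{j-1}$, and the remainder on $O$. The teacher computes its noise $\zeta_j$ and sets $\sigma_j=\sigma_{j-1}-\eta L^{-j}\zeta_j$.
- A **message** $(i,a,w)$, sent after $j$ recording pulls, has $p=\delta$, $q=\delta(\sigma_j-\eta w)$, share $a$ on a shared Arm$_i\ne O$, and the remainder on $O$. We require $a\le1-1/T$ and $|w|\le T/2$.
- A **resting** pull is allowed only after the final, $N$th, recording pull. If $O$ is Arm$_*$, it is a whole pull of Arm$_*$. If $P$ is Arm$_*$, it has $(p,q)=(1,\sigma_N)/(1+\sigma_N)$.

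While all $|\zeta_j|\le T$, recording pulls and messages have $q/p\in[1/(3T),2/T]$ and $p+q\le1/T$, so they are legal. If some $|\zeta_j|>T$, the teacher pulls Arm$_*$ forever. This never happens on the good events used below.

Suppose that $N\ge2$ recording pulls have been made. For a message $s$ sent after $j$ of them, put $\rho_s=\sum_{l=j+1}^NL^{-l}\zeta_l$. Let $n_0$ and $S_0$ be the number and the noise sum of the resting pulls, and read $0/0$ as 0.

**LEMMA 4.1.** *Suppose that every pull so far is special or is a whole pull of a shared arm, and that*

*(i) $\sum_{j<N}\zeta_j^2\ge N/2$, $\ \sum_{j\le N}\zeta_j^2\le2N$, and $|\sum_{j<N}\zeta_j|\le N/4$;*

*(ii) $\sum_{\text{messages }s}(\xi_s+w_s-\rho_s)^2+\sum_{i=0}^zS_i^2/n_i\le N/400$.*

*Then there are $\beta\in[1/2,3/2]$ and numbers $|\gamma_s|\le1$ such that, for every shared Arm$_i\neq O$,*
$$\Big(n_i+\sum_sa_s^2\Big)e_i=S_i+\sum_sa_s(\beta w_s+\xi_s-\beta\rho_s-\gamma_s), \tag{3}$$
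*where the sums run over the messages to Arm$_i$.*

By standard Gaussian and chi-square tail bounds, (i) fails with probability at most $C\exp(-cN)$.

**Proof.** For each pull put $u=(q-\sigma_Np)/(\delta\eta)$. Define
$$\beta=\delta\eta(e_Q-e_O),\qquad \kappa=\delta\big(e_P-e_O+\sigma_N(e_Q-e_O)\big).$$
Then $p(e_P-e_O)+q(e_Q-e_O)=\beta u+\kappa p/\delta$. On recording pull $j$ we have $u_j=\sum_{l=j}^NL^{j-l}\zeta_l$. On message $s$ we have $u=\rho_s-w_s$. The corresponding residuals are
$$r_j=\zeta_j-e_O-\beta u_j-\kappa L^j,\qquad r_s=\xi_s+\beta(w_s-\rho_s)-a_se_i-\gamma_s, \tag{4}$$
where $\gamma_s=(1-a_s)e_O+\kappa$. Let $r$ be the vector of all these residuals.

Compare $e$ with the vector whose $Q$ coordinate is $1/(\delta\eta)$, whose $P$ coordinate is $-\sigma_N/(\delta\eta)$, and whose other coordinates vanish. This vector has $\beta=1$ and $\kappa=0$. It fits the value 0 on resting pulls and on whole pulls of shared arms.

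A group of $n$ identical pulls with noise sum $S$ and fitted value $\phi$ contributes $n(S/n-\phi)^2$ to the squared error, up to a constant. Also $\|(\zeta_j-u_j)_j\|\le\|\zeta\|/(L-1)$. The optimality of $e$, together with (i) and (ii), gives
$$\|r\|^2\le\frac{2N}{(L-1)^2}+\frac N{L^2}\le\frac{4N}{L^2}. \tag{5}$$

Since $u_j-u_{j+1}/L=\zeta_j$, differencing (4) eliminates $\kappa$:
$$(1-\beta)\zeta_j-(1-1/L)e_O=r_j-r_{j+1}/L+\zeta_{j+1}/L\qquad(j<N).$$
As a vector, the right side has norm at most $4\sqrt N/L$. By (i), the left side has squared norm at least $(N/4)\big[(1-\beta)^2+(1-1/L)^2e_O^2\big]$. Hence $|1-\beta|\le0.4$ and $|e_O|\le1/2$.

Taking $j=N$ in (4), where $u_N=\zeta_N$, now gives
$$|\kappa|L^N\le2\sqrt N. \tag{6}$$
So $|\kappa|\le1/2$ and $|\gamma_s|\le1$. The normal equation for Arm$_i$ is $S_i-n_ie_i+\sum_sa_sr_s=0$, which is (3). □

A message thus adds $\beta aw$ to an arm's apparent total payoff, at a cost of at most $a+1/T$. The longer the teacher records, the larger $|w|$ can be.

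### 4.2 An informed teacher has bounded regret

**THEOREM 4.2.** *Let $m\ge3$. There is a teacher, using only $T$, the private means and the identity of Arm$_1$, whose regret with every $K$-sensible learner is at most a constant $C(z,K)$, for all $K$, $T$ and $\mu$. Its nonzero shares are at least $\exp(-O(\ln^{100}T))$.*

**Proof.** We may assume that $T$ is large, since regret is at most $2T$. Let $O$ be Arm$_*$, let $P$ and $Q$ be two other private arms, and put $T_1=\bar N=\lceil\ln^{100}T\rceil$. Let $F_s$ count the mistakes before round $s$.

In a round $s=h^2\le T_1$, with $h$ an integer, the teacher sends a message to the Arm$_i$ with $i\equiv h\pmod z$. Its parameters are
$$w=\begin{cases}h^{1/4}&\text{if } i=1,\\-h^{1/4}&\text{otherwise,}\end{cases}\qquad a=\begin{cases}1/2&\text{if }F_s>s^{1/16},\\h^{-9/8}/2&\text{otherwise.}\end{cases}$$
It records in all other rounds up to $T_1$, and rests afterwards.

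*Step 1: typical rounds.* Write $\bar t=\min(t,T_1)$ and $\ell=\ell_t=\bar t^{\,1/100}$. Call round $t$ *typical* if the following all hold.

- On each of the $z+3$ tapes and for each $j\le t$, the $j$th entry has size at most $\ell$ and the $j$th partial sum has size at most $\ell\sqrt j$.
- Condition (i) holds for $N=\bar t-\lfloor\sqrt{\bar t}\rfloor$.
- $\Lambda\le\ell^2$.

Round $t$ is atypical with probability at most $Ct\exp(-c\ell^2)$.

Choose a constant $t_*=t_*(z,K)$ large enough for the comparisons of powers below, and assume $T_1\ge4t_*$. Since $T$ is large, we can also arrange that $b_t\le\ell_t$ for $t_*\le t\le T$. Let $\tau$ be the larger of $t_*$ and the last atypical round. Summing over rounds and using $\ln T\le T_1^{1/100}$ gives
$$\Pr(\tau>y)\le C\exp(-cy^{1/50})\qquad(y\le T_1). \tag{7}$$
The event $\tau>T_1/4$ therefore contributes $O(1)$ to the regret. Assume from now on that $\tau\le T_1/4$.

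*Step 2: when rivals are implausible.* Fix $t>\tau$. Summing over the messages sent to Arm$_i$ so far, put $G_i=\sum a_s|w_s|$ and $A_i=\sum a_s$. Even the smaller shares give $G_i\ge c\bar t^{\,1/16}$. We claim that
$$\min_iG_i\ge16\,\ell\sqrt{F_t}\quad\Longrightarrow\quad\text{no rival is plausible in round } t. \tag{8}$$

We have $|\rho_s|\le\ell/19$. The left side of (ii) is thus at most $\sqrt{\bar t}\,(\bar t^{\,1/8}+2\ell)^2+(z+1)\ell^2=O(\bar t^{\,3/4})$, and Lemma 4.1 applies. At most $(100\ell)^4$ messages have $|w_s|\le100\ell$, and $\ell^5=\bar t^{\,1/20}$. Hence
$$\ell A_i\le G_i/100+\ell(100\ell)^4\le G_i/50 .$$
Also $|\xi_s-\beta\rho_s-\gamma_s|\le2\ell$. The last sum in (3) therefore has size at least $G_i/3$, and it is positive for Arm$_1$ and negative for the rivals. With $D_i=G_i/(3(n_i+A_i))$, we obtain
$$e_1\ge D_1-\ell/\sqrt{n_1},\qquad e_i\le-D_i+\ell/\sqrt{n_i}\quad(i\ne1).$$

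So a rival $i$ is implausible if $D_1+D_i>2\ell(n_1^{-1/2}+n_i^{-1/2})$. Let $j\in\{1,i\}$ have the smaller count. It suffices that $D_j>4\ell/\sqrt{n_j}$, which follows from $G_j>12\ell\sqrt{n_j}+12\ell A_j$. Since $n_j\le n_i\le F_t$, the hypothesis of (8) bounds these two terms by $0.75G_j$ and $0.24G_j$. This proves (8). In particular,
$$t>\tau\ \text{ and }\ F_t\le3\bar t^{\,1/16}\quad\Longrightarrow\quad\text{no rival is plausible in round }t. \tag{9}$$

*Step 3: no rival is plausible after round $2\tau$.* Suppose that $t>2\tau$ is the first exception, and put $s_0=\lceil\bar t/2\rceil>\tau$.

Suppose first that $F_{s_0}\le\bar t^{\,1/16}$. By induction on $s\in[s_0,t]$, using (9), all mistakes from round $s_0$ on are lapses, and
$$F_s\le\bar t^{\,1/16}+\Lambda\le2\bar t^{\,1/16}\le3\bar s^{\,1/16}.$$
Then (9) applies in round $t$, a contradiction.

Otherwise every message in rounds $s_0$ through $\bar t$ had share $1/2$, so $\min_iG_i\ge c\bar t^{\,5/8}$. By the minimality of $t$, we have $F_t\le2\tau+\Lambda\le2\bar t$. Then (8) applies, again a contradiction.

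*Step 4: the cost.* Round $\tau+1$ is typical, so $\Lambda\le\tau$, and there are at most $3\tau$ mistakes. The condition $F_s>s^{1/16}$ can thus hold for at most $(3\tau)^8$ messages. The teacher loses at most its total share off Arm$_*$, which is at most $1+\sum_hh^{-9/8}+(3\tau)^8$. By (7), the expected total loss is bounded. □

### 4.3 An uninformed teacher matches a pre-coordinated team

If nobody knows the shared means, someone must explore. This is cheapest for the learner, which does not give up Arm$_*$ to do it. The teacher must therefore make a greedy learner explore more, and an overly optimistic learner explore less, without knowing which it faces.

**THEOREM 4.3.** *Let $m\ge3$. There is a teacher, using only $T$ and the private means, such that for every $K$-sensible learner and every fixed $\mu$ with $\mu_1>\mu_2$, the regret as $T\to\infty$ is at most*
$$(1+o(1))\sum_{i\ge2}\frac{2\ln T}{\Delta_i}.$$
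*If also $\mu_1<\mu_*$, the same expression is a lower bound for any jointly designed team with that knowledge whose regret is at most $T^{o(1)}$ on every instance.*

**Proof.** Put $\lambda=\ln T$, $\varepsilon=\lambda^{-1/5}$, $M_0=\lceil\sqrt\lambda\,\rceil$, $N=\bar N=\lceil\lambda^9\rceil$ and $W=\lambda^4$. Choose $O,P,Q$ as in Theorem 4.2. The teacher proceeds as follows.

1. Pull each shared arm whole $M_0$ times, and then record $N$ times. Let $\bar x_i$ be the sample averages at this point, let $j$ maximize them, and put $d_i=\bar x_j-\bar x_i$. Go to stage 3 unless $n_j\ge N/2$ and every $i\ne j$ has $n_i\le\lambda$ and $d_i\ge5\varepsilon$.
2. For each $i\ne j$ in turn, send $(i,\frac12,2W)$, rest until $n_i\ge M_i:=\lceil2\lambda/(d_i-4\varepsilon)^2\rceil$, and send $(i,\frac12,-4W)$. If, for every $i\ne j$, the first $M_i$ whole pulls of Arm$_i$ average at most $\bar x_i+2\varepsilon$, then *commit* to $j$ by resting forever. Otherwise send $(i,\frac12,2W)$ for each $i\ne j$ and go to stage 3.
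3. Pull each shared arm whole $\lceil\lambda^3\rceil$ times, and then rest forever.

*The learner complies.* Let $E_1$ be the event that (i) holds, that $\Lambda\le\lambda^{3/2}$, and that on every tape and for every $k\le2T$, the $k$th entry has size at most $\lambda$ and the $k$th partial sum has size at most $\lambda\sqrt k$. It fails with probability $o(1/T)$. Assume that it holds.

Before the first message, the shared estimates are sample averages. Afterwards the left side of (ii) is $O(\lambda^8)$, so (3) gives
$$(n_i+\alpha_i)e_i=S_i+\beta\Gamma_i+O(\lambda),\qquad 0\le\alpha_i\le1,\quad\Gamma_i=\sum a_sw_s\in\{0,W,-W\}.$$
If $\Gamma_i=0$, then $|e_i|=O(\lambda/\sqrt{n_i})$. If $\Gamma_i=\pm W$ and $n_i\le\lambda^2$, then $\pm e_i\ge\lambda^2/3$.

So while all arms other than $j$ have counts at most $\lambda^2$, an arm with $\Gamma_i=W$ is the only plausible arm, and an arm with $\Gamma_i=-W$ is implausible. By induction, during stage 2 and after a commitment these counts stay at most $\max(\lambda,M_i)+2z+\Lambda\le\lambda^2$, because $M_i\le2\lambda^{7/5}+1$. Thus stage 2 lasts $O(\lambda^2)$ rounds, and after a commitment only Arm$_j$ is plausible.

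After the whole pulls of stage 3, all $\Gamma_i=0$ and all $n_i\ge\lambda^3$. Errors and confidence widths are then $o(1)$, so only Arm$_1$ is plausible. On $E_1$ the loss is therefore $O(\lambda^9)$, unless the teacher commits to some $j\ne1$.

*Wrong commitments are rare.* On $E_1$, the condition $n_j\ge N/2$ gives $\bar x_j\le\mu_1+\varepsilon$. A commitment to $j\ne1$ then requires the first $M_1$ pulls of Arm$_1$ to average at most
$$\mu_1-d_1+3\varepsilon\le\mu_1-\sqrt{2\lambda/M_1}-\varepsilon .$$
For each fixed value of $M_1\le\lambda^2$, this has probability at most $T^{-1}\exp(-\lambda^{3/10})$. A union bound gives $o(1/T)$.

*The usual case.* Let $E_2$ be the event that $\Lambda\le\sqrt\lambda$ and that $|S_i(k)|\le k\varepsilon$ for all shared $i$ and all $M_0\le k\le\lambda^{10}$. It fails with probability $o(\lambda^{-9})$.

Suppose $E_1$ and $E_2$ hold. During recording, the confidence widths are $O(\sqrt{\ln\lambda/M_0})=o(1)$, so only Arm$_1$ is plausible. Hence $j=1$, both tests pass, and $M_i=(2+o(1))\lambda/\Delta_i^2$. Rival $i$ is pulled at most $M_i+O(\sqrt\lambda)$ times, and the teacher loses $O(\sqrt\lambda)$. This proves the upper bound.

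*The lower bound* is the argument of Lai and Robbins [12]. Raise $\mu_i$ by $\Delta_i+\epsilon$, where $0<\epsilon<\mu_*-\mu_1$. The event that the learner pulls Arm$_1$ in fewer than half the rounds has probability at most $T^{-1+o(1)}$ before the change, and at least $1-T^{-1+o(1)}$ after it. By data processing, the Kullback–Leibler divergence between the two laws of the history is at least $(1-o(1))\ln T$. That divergence equals $\frac12(\Delta_i+\epsilon)^2\,\mathbb E\sum_sx_{s,i}^2$. A share $x_{s,i}$ loses at least $\Delta_ix_{s,i}\ge\Delta_ix_{s,i}^2$. Sum over $i$ and let $\epsilon\to0$. □

## 5. FEWER THAN THREE PRIVATE ARMS

In this section the teacher is informed and knows $T$ and $K$.

### 5.1 Two private arms give logarithmic regret

With two private arms, Arm$_*$ must carry one of the tiny shares, so recording is no longer nearly free.

**THEOREM 5.1.** *If $m=2$, one teacher has regret at most $C(z,K)\ln T$ for every $K$-sensible learner, every $\mu$ and every $T\ge2$. Its nonzero shares are at least $T^{-C(z,K)}$.*

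**Proof.** Assume that $T$ is large. Let $P$ be Arm$_*$, let $Q$ be the other private arm, and let $O$ be Arm$_1$. Put $\ell^2=(K+8)\ln T$, $M=\lceil C_1\ell^2\rceil$ and $N=\bar N=32000zM$, where $C_1=C_1(z)$ is large. The teacher pulls each shared arm whole $M$ times, records $N$ times, sends each rival $i$ the message $(i,1-1/T,-6)$ a total of $M$ times, and then rests. Use one message tape per rival.

With probability $1-O(1/T)$, all of the following hold: condition (i); $\Lambda\le M$; the squared message noises sum to at most $2zM$; and for $j\le2T$, the $j$th partial sum of every tape has size at most $\ell\sqrt j$. Consider a resting round on this event. All $\rho_s$ vanish, and the left side of (ii) is at most $78zM\le N/400$, so Lemma 4.1 applies.

For a rival with $n_i\le2N$, the right side of (3) is at most
$$\ell\sqrt{2N}+(1-1/T)(\ell\sqrt M-2M)\le-M .$$
Hence $e_i\le-M/(3N)=-1/(96000z)$.

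The share of Arm$_1$ is within $1/T$ of 1 on recording pulls, and within $1/T$ of 0 on messages. Its normal equation and (5) give $|S_1-n_1e_1+\sum_jr_j|\le1$. By (4),
$$\sum_jr_j=\sum_j\zeta_j-Ne_1-\beta\sum_ju_j-\kappa\sum_jL^j .$$
Here $|\sum_ju_j|=|\sum_{d\ge0}L^{-d}\sum_{l>d}\zeta_l|\le3\ell\sqrt N$, and (6) bounds the last term by $3\sqrt N$. It follows that $|e_1|\le10\ell/\sqrt N$.

Thus $|e_1|$ and all confidence widths are at most $C_1^{-1/2}$. For large $C_1$, no rival with $n_i\le2N$ is plausible. When resting begins, $n_i\le N+2zM$, and lapses add at most $M$, so the condition $n_i\le2N$ persists. The rounds before resting cost $O(\ln T)$, and each resting pull costs at most $2/T$. □

### 5.2 The teacher cannot do better

Let $Z(X)=\sup\{\langle Xv,\xi\rangle:\|Xv\|\le1\}$ be the length of the projection of the noise onto the column space of $X$. Since $\|Xe\|=Z(X)$, we have $|e_i|\le\mathrm{se}_i\,Z(X)$.

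We use the self-normalized inequality [1, Theorem 1]. Suppose each row of a $d$-column matrix $X$ is determined before its standard normal noise is drawn. Put $V=X^\top X$, and fix $V_0\succ0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, at all times,
$$\xi^\top X(V_0+V)^{-1}X^\top\xi\le\ln\det(I+V_0^{-1}V)+2\ln(1/\alpha).$$
On that event, whenever $V\succeq V_0$,
$$Z(X)^2\le2d\ln\big(1+\operatorname{tr}(V_0^{-1}V)\big)+4\ln(1/\alpha). \tag{10}$$

Take $\mu_*=1$, any other private mean equal to 0, $\mu_1=1/2$, and all gaps equal to $\Delta\le1/2$. Let $Y$ be the number of mistakes plus the teacher's total share off Arm$_*$. The regret is at least $\Delta\,\mathbb EY$.

**LEMMA 5.2.** *Let the learner be UCB($K$) with $K>0$, and let $T$ be large. Suppose that $1\le W\le T/100$ and $\Delta\le b_{T/2}/(4\sqrt W)$. If $Y\le W$, then the learner's last choice of Arm$_1$ occurs in a round $t\ge3T/4$, and at that choice $n_1\ge T/2$ and $Z(X)>b_{T/2}/2$.*

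**Proof.** The bounds on $t$ and $n_1$ hold because there are at most $T/100$ mistakes. If $Z(X)\le b_{T/2}/2$, the choice of Arm$_1$ implies $\mu_1+\frac32b_t\mathrm{se}_1\ge\mu_2+\frac12b_t\mathrm{se}_2$. Then
$$\mathrm{se}_2\le2\Delta/b_t+3\sqrt{2/T}<W^{-1/2}.$$
But $\sum_sx_{s,2}^2\le Y\le W$ gives $\mathrm{se}_2\ge W^{-1/2}$. □

**THEOREM 5.3.** *Let $m=1$, let the learner be UCB($K$) with $K>0$, and put $\epsilon=\min\{1,K/(9(z+1))\}$. For all large $T$, there are means for which every teacher has regret at least $c\sqrt{T^\epsilon\ln T}$.*

**Proof.** Put $W=T^\epsilon/100$ and $\Delta=b_{T/2}/(4\sqrt W)$. Suppose that $Y\le W$, and consider the choice in Lemma 5.2.

Let $\|Xv\|\le1$. The whole pulls give $v_1^2\le2/T$ and $\sum_{i\le z}v_i^2\le1$. On the teacher's rows, the shared coordinates contribute a vector of norm at most $\sqrt W$, and the column of Arm$_*$ has squared norm at least $t-2W\ge T/2$. So $v_*^2\le8W/T$. Listing Arm$_*$ and Arm$_1$ first, we conclude that
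$$V\succeq V_0:=\tfrac1{11}\operatorname{diag}(T/W,\,T/W,\,1,\dots,1),\qquad \operatorname{tr}(V_0^{-1}V)\le33W.$$

On the event of (10) with $\alpha=1/2$, this yields $Z(X)^2\le\frac29K\ln T+3<b_{T/2}^2/4$, contradicting Lemma 5.2. Hence $\Pr(Y>W)\ge1/2$, and the regret is at least $\Delta W/2$. □

**THEOREM 5.4.** *There is an absolute constant $C_0$ with the following property. If $m=2$, the learner is UCB($K$) with $K\ge C_0z$, and the means are as above with $\Delta=1/2$, then every teacher has regret at least $\frac14\ln T$ for all large $T$.*

**Proof.** Constants in this proof are absolute. Put $W=\ln T$. Suppose that $Y\le W$, and consider the choice in Lemma 5.2. We show that $Z(X)^2\le Cz\ln T$ outside an event of probability at most $1/2$.

Let $p_s$ and $q_s$ be the shares of Arm$_*$ and of the other private arm in round $s$. Let $t_0$ be the first round with $p_{t_0}\ge1/2$, so that $t_0\le2W+1$. Replace the teacher's rows before $t_0$ by zero rows. This lowers $Z^2$ by at most their squared noise. By Markov's inequality, the squared noise of the teacher's first $\lfloor2W\rfloor$ pulls exceeds $20W$ with probability at most $1/10$.

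Next replace the column $q$ by $q'=q-(q_{t_0}/p_{t_0})p$, placed last. This preserves the column space and gives $q'_{t_0}=0$. Call the resulting matrix $X'$.

For each round $k$, form $X^{(k)}$ from $X'$ by setting the last column to zero before round $k$ and dividing it by $|q'_k|$. Use a zero column if $q'_k=0$. Form $X^{(0)}$ by deleting the last column. Every row of these matrices is determined before its noise is drawn. With probability at least $9/10$, (10) therefore holds for all of them, with $V_0=I/26$ and $\alpha=1/(10(T+1))$.

For any of these matrices, or any rescaling of the last column of $X'$, a vector $v$ whose image has norm at most 1 satisfies three bounds:

- $\sum_{i\le z}v_i^2\le1$, by the learner's first pulls;
- $|v_*|\le3$, by the teacher's row in round $t_0$;
- $|v_{\rm last}|\le4$, provided some row has last entry $\pm1$.

If $q'$ has been zero so far, (10) for $X^{(0)}$ gives $Z(X')^2\le Cz\ln T$.

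Otherwise let $H=\max_{s\le t}|q'_s|$, and let $k$ be the first round with $|q'_k|\ge H/T^2$. The three bounds show that the Gram matrix of $X^{(k)}$ dominates $I/26$. Its trace is at most $3T^5$, so $Z(X^{(k)})^2\le Cz\ln T$.

To pass from $X^{(k)}$ to $X'$, divide the last column of $X'$ by $H$. By the third bound, every unit vector in the column space of $X'$ lies within $4T^{-3/2}$ of the column space of $X^{(k)}$. Except with probability $2/T$ we have $\|\xi\|\le T$, and then $Z(X')\le2Z(X^{(k)})+1$.

Altogether $Z(X)^2\le Cz\ln T$, which contradicts Lemma 5.2 if $C_0$ is large. Hence $\Pr(Y>\ln T)\ge1/2$, and the result follows. □

**COROLLARY 5.5.** *Fix $z\ge2$ and $K\ge\max\{C_0z,9(z+1)\}$, and let the learner be UCB($K$). The regret of the best informed teacher, in the worst case over the means, is as follows.*

| Private arms | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Regret | $\Theta(\sqrt{T\log T})$ | $\Theta(\log T)$ | $\Theta(1)$ |

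**Proof.** The lower bounds come from Theorem 5.3, Theorem 5.4, and the learner's first $z$ pulls. Theorems 5.1 and 4.2 give the last two upper bounds.

For $m=1$, let the teacher always pull Arm$_*$. Except with probability $zt^{1-K/2}$, all $|e_i|\le b_t/\sqrt{n_i}$ in round $t$, and then the chosen Arm$_i$ loses at most $2b_t/\sqrt{n_i}$. Summing over rounds gives $O(\sqrt{zKT\ln T})$. □

## 6. RELATED WORK

The teacher–learner bandit is due to Stone and Kraus [20]; see also [19]. They restrict which whole pulls can be optimal and give a dynamic program for discrete payoffs. Later work adds discounting [4] and explicit communication with unknown teammates [3]. An unaided greedy learner can fail permanently [2]. Walsh and Goschin [21] show that an informed teacher can teach noisy means faster by choosing when to stop sampling. Part 2 of our lessons in Section 3.2 applies that idea to helper arms. We know of no earlier teacher that uses only genuine observations and achieves regret bounded uniformly in the means.

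Other work steers a bandit learner by altering what it observes. This includes reward poisoning [9, 15], altered contexts [7], and teachers that choose their responses [16]. Closest in aim to Theorem 4.3 is reward teaching [18], in which a server guides clients with unknown strategies through adjusted rewards, at logarithmic regret and cost. Our teacher alters no observation, and its only cost is forgone payoff. Lemma 4.1 shows that it can nevertheless approximate the effect of adjusting rewards. The estimate, verify and commit schedule in Theorem 4.3 follows the idea of double explore-then-commit [8].

It is well known that adaptive designs bias least squares. Lai and Wei [13] give an inconsistent example, and nuisance coordinates can inflate the error in a coordinate of interest [10, 14]. The closest technical work is that of Chen, Qian, Rakhlin and Zhivotovskiy [6]. They prove logarithmic scale-invariant self-normalized bounds in one dimension, and show that no nontrivial such bound holds in higher dimensions. Kotłowski [11] proves a related two-dimensional impossibility result in online learning.

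Our recording pulls exploit that same two-dimensional phenomenon, and Theorem 5.4 rests on its absence in one dimension. Storing noise in ever finer digits also resembles feedback coding [17]. Our contribution is to convert this overfitting into signed control of chosen estimates, using nonnegative shares, at bounded total cost, while another agent keeps adding data.

## 7. DISCUSSION AND CONCLUSION

We have identified a setting in which the lack of communication costs an ad hoc team very little. With split pulls and three private arms, an informed teacher loses only a constant with any sensible least-squares learner. An uninformed teacher loses nothing to first order, compared with a pre-coordinated team. Two private arms do not suffice for the first guarantee.

The results have limits. They extend the model of [20] and do not determine its optimal whole-pull policy for Gaussian arms. The constants are very large, and the shares in Sections 4 and 5.1 are far too fine for a physical robot. Those theorems do not cover learners that regularize or round their data. Theorem 3.2 avoids small shares, but covers only the greedy learner. The trade-off among precision, regularization and the number of private arms remains open.

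Finally, our teacher improves the learner's decisions by making its estimates wrong. Anyone who reuses those estimates, or who designs an agent to learn from strangers, should note that checking every observation does not protect a least-squares learner from a teammate who chooses the experiments.
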